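# An analysis of the rare concepts on which naive Bayes is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes can classify perfectly even when the features are dependent given the class. Rish, Hellerstein and Thathachar proved that it does so, under uniform sampling, whenever class 0 has a single example. We extend this theorem to a characterization and find where the characterization ends. First, for arbitrary nominal features, we show that up to an explicit number of class-0 examples, naive Bayes is optimal if and only if these examples form a box (a product of sets of feature values). Next, we treat every concept whose prior $p$ is below a constant, under any product distribution with feature probabilities bounded below. Optimality forces class 0 to be a box, or a box with a hole of relative mass $\Theta(p)$, whatever the number of features. For uniform Boolean features this mass lies between $(1/(2\ln 2)-o(1))p$ and $(1+o(1))p$. Consequently, for large $n$, the smallest non-conjunctive concept on $n$ such features that naive Bayes learns has exactly $2^{n/2}-1$ examples if $n$ is even, and $2^{(n+1)/2}-2$ if $n$ is odd. Finally, we show that both constants in our bound on the hole are best possible, for every lower bound on the feature probabilities.

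## 1. Introduction

The naive Bayes classifier replaces each class-conditional distribution by the product of its marginals. Its probability estimates may be far off, but its decision is right whenever the correct class receives the largest estimate. For example, it is optimal for conjunctions and disjunctions of Boolean literals (Domingos & Pazzani, 1997). Theorem 1 of (Rish et al., 2001) carries this over to nominal features: under uniform sampling, naive Bayes is optimal for every noise-free concept with exactly one example of class 0.

What happens when class 0 grows? Rish et al. studied this question by simulation and reported no further cases of optimality. Zhang et al. (2000) give necessary and sufficient conditions for a linearly separable Boolean function to be learned under uniform sampling, and Zhang and Ling (2001) relate learnability in nominal domains to notions of linearity. We know of no earlier result that determines how the shape of a learnable concept is constrained by its size.

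In this paper we answer the question for rare classes. Let $N$ be the number of possible examples, and suppose the domain sizes are bounded. Until class 0 has on the order of $\sqrt N$ examples, naive Bayes learns the boxes and nothing else. At that size new learnable concepts appear, and for Boolean features we locate the first of them exactly.

Our main result, Theorem 9, applies up to a constant prior $p$ and allows non-uniform sampling. It says that a learnable concept is a box, or a box with a hole whose relative mass lies between two explicit multiples of $p$. Thus a hole can be too small for naive Bayes as well as too large. We then construct learnable concepts showing that neither multiple can be improved.

As in (Rish et al., 2001), the classifier is given the true priors and marginals, so estimation error plays no part.

Our study also has counterparts outside classification. Ellis et al. (2016) show that a set whose uniform distribution is nearly a product is close to a box. Weinberger and Shayevitz (2018) study Boolean functions that agree with a threshold of their own lowest Fourier level, a condition resembling naive Bayes optimality. Keller and Klein (2019) determine the first-level Fourier weight of a biased halfspace up to a constant factor. Our sharp constants need an asymptotically exact, entropic form of their estimate, which we prove below.

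## 2. Definitions and Background

Let $\mathbf X=(X_1,\dots,X_n)$ be a vector of features, where $X_i$ has a domain $D_i$ of $k_i$ values. The state space $\Omega=\prod_i D_i$ has $N$ examples. They are drawn from a product distribution $\mu=\prod_i\mu_i$ with full support. We call $\mu$ *$\alpha$-bounded*, where $0<\alpha\le1/2$, if $\mu_i(v)\ge\alpha$ for all $i$ and $v$. The proof of Theorem 1 in (Rish et al., 2001) takes $\mu$ to be uniform.

A noise-free two-class *concept* is identified with its set $A$ of class-0 examples, where $\emptyset\ne A\ne\Omega$. Its *prior* is $p=\mu(A)$. Although $\mu$ is a product, the features are in general dependent given the class.

Put $r_i(v)=P(X_i=v\mid C=0)/\mu_i(v)$, so that $p\,r_i(v)=P(C=0\mid X_i=v)$. After division by $\mu(\mathbf x)$, the naive Bayes discriminant functions of classes 0 and 1 are

$$L(\mathbf x)=p\prod_i r_i(x_i),\qquad M(\mathbf x)=(1-p)\prod_i\frac{1-p\,r_i(x_i)}{1-p}.$$

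Following (Rish et al., 2001), class 0 is selected when $L>M$. The Bayes risk is zero, so naive Bayes is *optimal* for $A$, or *learns* $A$, exactly when $\{L>M\}=A$. If all $p\,r_i(v)<1$, as happens when $p<\alpha$, the rule reads $W>1$, where

$$W(\mathbf x)=\frac{p}{1-p}\prod_i w(r_i(x_i)),\qquad w(r)=\frac{r(1-p)}{1-pr}.\tag{1}$$

A *box* is a product of subsets of the domains. For Boolean features, boxes are conjunctions of literals. The *hull* of $A$ is the smallest box $B=\prod_iB_i$ containing $A$, and the *hole* of $A$ is $H=B\setminus A$. We write

$$U=\mu(\cdot\mid B)=\prod_iU_i,\qquad \varepsilon=U(H),\qquad b_i=1/\mu_i(B_i).$$

Then $p\prod_ib_i=1-\varepsilon$, and $A$ is a box exactly when $\varepsilon=0$. If $\mu$ is $\alpha$-bounded, so is $U$ as a distribution on $B$. Outside $B$ we have $L=0<M$, so naive Bayes can err only inside $B$.

We use the divergences $\mathrm{KL}(Q\|R)=\sum_vQ(v)\ln(Q(v)/R(v))$ and $\chi^2(Q\|R)=\sum_v(Q(v)-R(v))^2/R(v)$. If $R$ is a product distribution and $Q_i$ are the marginals of $R(\cdot\mid E)$ for an event $E$, then the chain rule (Cover & Thomas, 1991) gives

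$$\sum_i\mathrm{KL}(Q_i\|R_i)\le\ln\frac1{R(E)}.\tag{2}$$

We also use the Paley–Zygmund inequality: $P(\xi>\frac12E\xi)\ge(E\xi)^2/(4E\xi^2)$ for $\xi\ge0$.

## 3. Naive Bayes on concepts with few class-0 examples

We begin with concepts that are small in absolute size, and place no restriction on the domains. The optimality results of (Domingos & Pazzani, 1997) and (Rish et al., 2001) extend to all boxes with no new idea.

**Lemma 1** *Under any product distribution, naive Bayes is optimal for every box.*

**Proof.** On $A=B$ we have $r_i(x_i)=b_i\ge1$. Hence $L=1$ and $M\le1-p$ there. ■

The converse rests on a comparison of sections. Fix a feature $i$, and write an example as $(v,\mathbf y)$, where $v$ is the value of that feature. Let $\mu'$ be the distribution of $\mathbf y$, and let $A_v=\{\mathbf y:(v,\mathbf y)\in A\}$. Note that $p\,r_i(v)=\mu'(A_v)$.

**Lemma 2** *Let $0<\eta<1$. Suppose that a probability distribution $\nu'$ satisfies $\nu'(\mathbf y)>(1-\eta)\mu'(\mathbf y)/\mu'(A_v)$ for all $(v,\mathbf y)\in A$. Then for all $u,v\in B_i$,*

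$$\mu'(A_u\setminus A_v)<\frac{\eta}{1-\eta}\,\mu'(A_u).$$

**Proof.** Summing over $A_v$ gives $\nu'(A_v)>1-\eta$. Therefore $\eta>\nu'(A_u\setminus A_v)\ge(1-\eta)\mu'(A_u\setminus A_v)/\mu'(A_u)$. ■

**Theorem 3** *Let $\mu$ be uniform, and let $A$ have $l$ examples, where*

$$l^2\Big(1+\sum_i(k_i-1)\Big)\le N.$$

*Then naive Bayes is optimal for $A$ if and only if $A$ is a box.*

**Proof.** By Lemma 1, and because a single example is a box, we need only show that optimality with $l\ge2$ forces a box. Put $\eta=p(1+\sum_i(k_i-1))\le1/l$.

Since $r_i\le k_i$, the $i$-th factor of the product in $M$ is nonnegative and at least $1-p(k_i-1)/(1-p)$. Thus $M\ge1-\eta$, and optimality gives $L>1-\eta$ on $A$.

Fix $i$, and let $\nu'$ be the product of the class-0 marginals of the other features. For $(v,\mathbf y)\in A$ we have $\nu'(\mathbf y)=L(v,\mathbf y)\mu'(\mathbf y)/\mu'(A_v)$, so Lemma 2 applies. For distinct $u,v\in B_i$ it gives

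$$|A_u\setminus A_v|<\frac{|A_u|}{l-1}\le1.$$

So all nonempty sections coincide. This means that $A$ is closed under replacing the $i$-th feature by any value in $B_i$. As $i$ was arbitrary, $A=B$. ■

The hypothesis always holds for $l=1$, and that case is Theorem 1 of (Rish et al., 2001). Can the characterization be pushed beyond $\sqrt N$ examples? The next result shows that in general it cannot.

**Theorem 4** *Let $\mu$ be uniform on $2j\ge4$ features, with $k_{j+i}=k_i\ge2$ for $i\le j$, and fix an example $\mathbf x^0$. Let $A$ consist of the examples other than $\mathbf x^0$ that agree with $\mathbf x^0$ on the first $j$ features. Then $A$ has $\sqrt N-1$ examples and is not a box, and naive Bayes is optimal for $A$.*

**Proof.** The hole is $\{\mathbf x^0\}$, with $\varepsilon=1/(k_1\cdots k_j)\le1/4$ and $p=\varepsilon(1-\varepsilon)$. For $\mathbf x\in B$ and $i\le j$ we have $p\,r_i(x_i)=k_ip$. The value $p\,r_{j+i}(x_{j+i})$ is $\varepsilon(1-k_i\varepsilon)$ if $x_{j+i}=x^0_{j+i}$, and $\varepsilon$ otherwise. Define

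$$f(k)=\frac{(1-p)^2(1-k\varepsilon)}{(1-kp)(1-\varepsilon)(1-\varepsilon+k\varepsilon^2)}
=\Big(1-\frac{(k-1)\varepsilon^2}{(1-kp)(1-\varepsilon)}\Big)\Big(1-\frac{(k-1)\varepsilon^2}{1-\varepsilon+k\varepsilon^2}\Big).$$

Since $k_i\varepsilon\le1/2$, the two denominators on the right are at least $3/8$ and $3/4$ for $k=k_i$. Hence $0<1-4(k_i-1)\varepsilon^2\le f(k_i)<1$.

*Class 1: $\mathbf x=\mathbf x^0$.* By (1), $W(\mathbf x^0)=\frac{1-\varepsilon}{1-p}\prod_{i\le j}f(k_i)<1$.

*Class 0: $\mathbf x\in A$.* Moving one of the last $j$ features away from its value in $\mathbf x^0$ increases $W$. So we may assume that just one is moved, say feature $j+1$. Then

$$W(\mathbf x)=\frac{1-p}{(1-\varepsilon)(1-k_1p)}\prod_{i=2}^jf(k_i)>\frac1{1-2p}\prod_{i=2}^jf(k_i).$$

Now $\sum_{i=2}^j(k_i-1)\le k_2\cdots k_j-1\le\frac1{2\varepsilon}-1$. The last product is therefore at least $1-2\varepsilon+4\varepsilon^2>1-2p$, and $W(\mathbf x)>1$. ■

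In this example $\varepsilon$ is almost equal to $p$. The next section shows that a relation of this kind is forced.

## 4. Naive Bayes on concepts with a small prior

We now allow class 0 to have any sufficiently small prior, and let $\mu$ be any $\alpha$-bounded product distribution. In this section, the constants in $O(\cdot)$ and $\Theta(\cdot)$ and the meaning of "small" depend only on $\alpha$. In particular, they do not depend on $n$.

Write $\Lambda_p=\ln(1/p)$ and $\Lambda_\varepsilon=\ln(1/\varepsilon)$. Let $\kappa(b)=(b-1)/\ln b$, which is increasing for $b>1$, and put

$$\kappa_-=\kappa\Big(\frac1{1-\alpha}\Big),\qquad\kappa_+=\kappa\Big(\frac1\alpha\Big),\qquad\rho=\frac{1-2\alpha}{\alpha(1-\alpha)\ln\frac{1-\alpha}\alpha},$$

with $\rho=2$ when $\alpha=1/2$.

The first lemma compares the two divergences. It combines an inequality of Hoeffding (1963) with the classical two-point reduction for moment problems (Karlin & Studden, 1966), and we claim no novelty for it.

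**Lemma 5** *If every value has probability at least $\alpha$ under $R$, then for every $Q$,*

$$\kappa_-\,\mathrm{KL}(Q\|R)\le\chi^2(Q\|R)\le\rho\,\mathrm{KL}(Q\|R).$$

**Proof.** First take $R=(a,1-a)$ and $Q=(q,1-q)$, assuming only $\alpha\le a<1$. Here $\chi^2=(q-a)^2/(a(1-a))$.

Suppose $q<a$. By Taylor's formula,

$$\frac{\mathrm{KL}}{\chi^2}=\int_0^1\frac{(1-t)\,a(1-a)}{q_t(1-q_t)}\,dt,\qquad q_t=a+t(q-a).$$

This is convex in $q$. It equals $1/\kappa(1/(1-a))$ at $q=0$ and $1/2$ at $q=a$. Both values are at most $1/\kappa_-$, which gives the left inequality.

Suppose $q>a$. Theorem 1 of (Hoeffding, 1963) gives $\mathrm{KL}\ge g(a)(q-a)^2$, where $g(a)=\ln(\frac{1-a}a)/(1-2a)$ for $a<1/2$, and $g(a)=1/(2a(1-a))$ otherwise. So $\chi^2/\mathrm{KL}$ is at most $2\sinh(z)/z$ with $z=\ln\frac{1-a}a$ in the first case, and at most 2 in the second. Since $\sinh(z)/z$ increases for $z>0$, both bounds are at most $\rho$. This gives the right inequality.

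In general, let $f=Q/R$, viewed as a random variable under $R$. It has mean 1 and variance $\chi^2$, which we may assume positive. Let $c$ be its minimum or its maximum, and put

$$v=\frac{E[f(f-c)]}{E[f-c]}=1+\frac{\chi^2}{1-c}.$$

This is a weighted average of the values of $f$ other than $c$. Let $f^*$ have mean 1 and take the values $c$ and $v$, with probabilities $a$ and $1-a$. Its variance is $(1-c)(v-1)=\chi^2$. Hence $a(c-v)^2=E(f-v)^2\ge\alpha(c-v)^2$, and $a\ge\alpha$. Thus $f^*$ is the density of a two-point pair as above, with $q=ac$.

If $f$ takes two values, it has the same law as $f^*$. Otherwise $v>0$. Let $\phi(t)=t\ln t$, and let $\pi$ be the quadratic that agrees with $\phi$ at $c$ and is tangent to it at $v$. Since $\phi'''<0$, the interpolation remainder formula gives $(\phi(t)-\pi(t))(t-c)\le0$ for $t\ge0$. Also $E\pi(f)=E\pi(f^*)=E\phi(f^*)$.

So for $c=\min f$ we get $\mathrm{KL}=E\phi(f)\le E\phi(f^*)$ with $q<a$. For $c=\max f$ we get the reverse inequality with $q>a$. The two-point cases finish the proof. ■

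The next lemma says that (2) is almost an equality for a rare threshold event, and that such an event lies close to its threshold on average. For uniform Boolean features, the constant-factor version of its first claim is equivalent to Theorem 1.1 of (Keller & Klein, 2019). Our proof uses Cramér's exponential change of measure.

**Lemma 6** *Let $U$ be an $\alpha$-bounded product distribution, and let $G=\sum_ig_i(x_i)$ have mean zero under $U$. Let $H=\{G\ge t\}$ have small probability $\varepsilon>0$, and let $Q_i$ be the marginals of $U(\cdot\mid H)$. Then*

$$\sum_i\mathrm{KL}(Q_i\|U_i)=\Lambda_\varepsilon-O(\Lambda_\varepsilon^{1/2}),\qquad\min_HG=\big(1-O(\Lambda_\varepsilon^{-1/2})\big)E_U[G\mid H].$$

**Proof.** Let $F=\lambda G-\ln E_Ue^{\lambda G}$ and $U^\lambda=e^FU$. As $\lambda$ goes from 0 to $\infty$, the mass $U^\lambda(H)$ moves continuously from $\varepsilon$ to 1. Choose $\lambda>0$ with $U^\lambda(H)=1/2$.

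We have $F=\sum_i\ln f_i(x_i)$, where $f_i=U_i^\lambda/U_i\le1/\alpha$. Put

$$J=E_{U^\lambda}F=\sum_iE_U[f_i\ln f_i-f_i+1].$$

The ratio $z\ln^2z/(z\ln z-z+1)$ extends continuously to $[0,1/\alpha]$, so it is at most a constant $c$ there. Therefore $\mathrm{Var}_{U^\lambda}F\le\sum_iE_U[f_i\ln^2f_i]\le cJ$.

Let $\Delta=2\sqrt{cJ}$. By Chebyshev's inequality, the event $|F-J|\le\Delta$ meets each of $H$ and its complement in $U^\lambda$-mass at least $1/4$. The first intersection gives $\varepsilon\ge e^{-J-\Delta}/4$. The second shows that $F\ge J-\Delta$ throughout $H$, since $F$ is larger on $H$ than off it. Hence $1/2\ge\varepsilon e^{J-\Delta}$. Together,

$$J-\Delta\le\Lambda_\varepsilon\le J+\Delta+\ln4.$$

It follows that $J=O(\Lambda_\varepsilon)$ and $\Delta=O(\Lambda_\varepsilon^{1/2})$. Consequently

$$\Lambda_\varepsilon-O(\Lambda_\varepsilon^{1/2})\le\min_HF\le E_U[F\mid H]\le\sum_i\mathrm{KL}(Q_i\|U_i)\le\Lambda_\varepsilon.\tag{3}$$

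The third inequality holds because the difference of its two sides is $\sum_i\mathrm{KL}(Q_i\|U_i^\lambda)$, and the fourth is (2). This proves the first claim.

By (3), $\lambda(E_U[G\mid H]-\min_HG)=O(\Lambda_\varepsilon^{1/2})$. Jensen's inequality gives $\lambda G\ge F$, so $\lambda E_U[G\mid H]\ge\Lambda_\varepsilon/2$. Dividing proves the second claim. ■

We return to naive Bayes. The central step is to show that a learnable concept almost fills its hull, with no loss depending on $n$.

**Lemma 7** *If $p$ is small and naive Bayes is optimal for $A$, then $\varepsilon=O(p\Lambda_p)$.*

**Proof.** Write $w_i=w\circ r_i$ and $m_i=E_\mu w_i$. We have $E_\mu r_i=1$, $r_i\le1/\alpha$, and

$$w(r)=1+\frac{r-1}{1-p}+\frac{p(r-1)^2}{(1-p)(1-pr)}.$$

Hence $1\le m_i\le1+O(p)E_\mu(r_i-1)^2$. Lemma 5 and (2) give $\sum_iE_\mu(r_i-1)^2\le\rho\Lambda_p$, as in the entropy proof of Chang's inequality (Impagliazzo et al., 2014). So for a suitable constant $c_1$ and $s=c_1p\Lambda_p$,

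$$Z:=E_\mu W=\frac p{1-p}\prod_im_i\le p(1+s).$$

The distribution $\nu=W\mu/Z$ is a product with support $B$ and marginals $\nu_i=w_i\mu_i/m_i$.

*Each $\ln w_i$ is almost constant on $B_i$.* Fix $i$ and let $\nu'=\prod_{j\ne i}\nu_j$. We have $W>1$ on $A$, and $w_i\le r_i/(1-p/\alpha)$. So for $(v,\mathbf y)\in A$,

$$\nu'(\mathbf y)=\frac{W(v,\mathbf y)\,m_i\,\mu'(\mathbf y)}{Z\,w_i(v)}>\frac{1-p/\alpha}{1+s}\cdot\frac{\mu'(\mathbf y)}{\mu'(A_v)}.$$

Lemma 2 applies with $\eta=O(s)$. It gives $\mu'(A_v)\ge(1-O(s))\mu'(A_u)$ for all $u,v\in B_i$, and thus $r_i(v)/r_i(u)=1+O(s)$. Therefore $\ln w_i$ varies by at most $c_2s$ on $B_i$, for a constant $c_2$.

*Their sum is concentrated.* Let $Y=\ln W(\mathbf X)$ with $\mathbf X$ drawn from $\nu$, and let $\sigma^2=\mathrm{Var}\,Y$. Optimality gives

$$E[e^{-Y}\mathbf 1_{Y>0}]=\mu(A)/Z\ge1-s.$$

If $\gamma$ is the probability that $Y\notin(0,100s]$, the left side is at most $1-\gamma+\gamma e^{-100s}$. Hence $\gamma\le s/(1-e^{-100s})\le1/50$ for small $p$.

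Let $Y'$ be an independent copy of $Y$. Then $P(|Y-Y'|>100s)\le1/25$. On the other hand, $Y-Y'$ is a sum of independent symmetric terms bounded by $c_2s$, so

$$E(Y-Y')^2=2\sigma^2,\qquad E(Y-Y')^4\le12\sigma^4+2c_2^2s^2\sigma^2.$$

If $\sigma>\max(c_2,100)s$, the Paley–Zygmund inequality gives $P(|Y-Y'|>\sigma)\ge1/14$, a contradiction. So $\sigma=O(s)$. The events $|Y-EY|\le2\sigma$ and $0<Y\le100s$ must intersect, and therefore $EY=O(s)$ as well.

*The hull is small.* Each centered summand $\xi$ of $Y$ has $|\xi|\le1$, so $Ee^{-\xi}\le1+E\xi^2$. By independence,

$$\mu(B)=Z\,Ee^{-Y}\le p(1+s)e^{-EY+\sigma^2}=p(1+O(s)).$$

Since $\varepsilon=1-p/\mu(B)$, the lemma follows. ■

Once the hole is small, the decision rule can be expanded around that of a box. For $\varepsilon>0$, let $Q_i$ be the marginals of $U(\cdot\mid H)$, let $h_i=Q_i/U_i\le1/\alpha$, and put

$$S=\sum_i(b_i-1),\qquad K=\sum_i\mathrm{KL}(Q_i\|U_i),\qquad V=\sum_i\chi^2(Q_i\|U_i).$$

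**Lemma 8** *For any concept with $p$ and $\varepsilon>0$ small, we have $\ln W(\mathbf x)=T-\zeta\sum_ig_i(x_i)$ on $B$, where $\zeta=\varepsilon/(1-\varepsilon)$, the number $T$ does not depend on $\mathbf x$, and*

$$T=(1+O(p))\,p(1+S)+\ln(1-\varepsilon),\qquad g_i=\frac{h_i-1}{1-pb_i}+O\big(\varepsilon(h_i-1)^2\big).$$

**Proof.** On $B_i$ we have $r_i=b_i(1-\varepsilon h_i)/(1-\varepsilon)=b_i(1-\zeta(h_i-1))$. The function $\psi_i(t)=\ln w(b_i(1-t))$ satisfies $\psi_i'(0)=-1/(1-pb_i)$, and $\psi_i''(t)=O(1)$ for $|t|\le1/2$. Define

$$g_i=\frac{\psi_i(0)-\psi_i(\zeta(h_i-1))}{\zeta}.$$

Taylor's formula gives the estimate for $g_i$. By (1) and $p\prod_ib_i=1-\varepsilon$, the remaining term is

$$T=\ln(1-\varepsilon)-\ln(1-p)+\sum_i\ln\Big(1+\frac{p(b_i-1)}{1-pb_i}\Big).$$

This has the stated form because $1\le b_i\le1/\alpha$. ■

These lemmas give the main result. Define

$$\theta_-=\kappa_-/\rho,\qquad\theta_+=\kappa_+/\kappa_-.$$

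For uniform Boolean features, $\theta_-=1/(2\ln2)\approx0.721$ and $\theta_+=1$.

**Theorem 9** *For each $\alpha\in(0,1/2]$ there is $p_0>0$ such that the following holds for every $\alpha$-bounded product distribution on any number of nominal features. Let $A$ have prior $p\le p_0$, and put $\delta=(\ln(1/p))^{-1/2}$. If $A$ is a box, then naive Bayes is optimal for $A$. If $A$ is not a box and naive Bayes is optimal for $A$, then*

$$\frac\varepsilon p=(1+O(\delta))\,\frac{\sum_i(b_i-1)}{\sum_i\ln b_i}\cdot\frac KV,\tag{4}$$

*and in particular*

$$\theta_--O(\delta)\le\frac\varepsilon p\le\theta_++O(\delta).\tag{5}$$

**Proof.** The first statement is Lemma 1. Suppose that $\varepsilon>0$ and naive Bayes is optimal. By Lemma 7, $\varepsilon$ is small, $p+\varepsilon=O(\delta)$, and $\Lambda_\varepsilon\ge\Lambda_p/2$. Let $G=\sum_ig_i$ be as in Lemma 8. Optimality says that

$$H=\{\mathbf x\in B:G(\mathbf x)\ge T/\zeta\}.$$

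So Lemma 6 applies to $G-E_UG$. It gives $K=(1+O(\delta))\Lambda_\varepsilon$, and then Lemma 5 gives $V=\Theta(\Lambda_\varepsilon)$.

Since $E_U(h_i-1)=0$, the estimate for $g_i$ yields $E_UG=O(\varepsilon V)$ and

$$E_U[G\mid H]-E_UG=\sum_iE_U[(h_i-1)g_i]=(1+O(p+\varepsilon))V.$$

By the second claim of Lemma 6, $\min_HG=(1+O(\delta))V$.

The nonempty sets $H$ and $A$ partition the box $B$, so some $\mathbf x\in H$ and $\mathbf x'\in A$ differ in only one feature. Each $g_i$ is $O(1)$, and therefore

$$\min_HG\ge T/\zeta>G(\mathbf x')\ge G(\mathbf x)-O(1)\ge\min_HG-O(1).$$

Thus $T=(1+O(\delta))\varepsilon V$.

Each $b_i$ equals 1 or lies in $[1/(1-\alpha),1/\alpha]$. Hence

$$\kappa_-\le\frac S{\sum_i\ln b_i}\le\kappa_+.\tag{6}$$

Also $\sum_i\ln b_i=\Lambda_p+\ln(1-\varepsilon)$, so $S=\Theta(\Lambda_p)$. Comparing our value of $T$ with the one in Lemma 8, we obtain

$$pS=(1+O(\delta))\,\varepsilon V.\tag{7}$$

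In particular $p\Lambda_p=\Theta(\varepsilon\Lambda_\varepsilon)$, that is, $\Lambda_\varepsilon-\ln\Lambda_\varepsilon=\Lambda_p-\ln\Lambda_p+O(1)$. The function $z-\ln z$ has derivative at least $1/2$ for $z\ge2$, so $\Lambda_\varepsilon=\Lambda_p+O(1)$. It follows that $K=(1+O(\delta))\sum_i\ln b_i$, and (7) becomes (4). Finally, (5) follows from (4), (6) and Lemma 5. ■

The threshold $p_0$ must depend on $\alpha$. For two uniform features with $k$ values, the concept "$X_1=v$ or $X_2=v$" is learned, by the proof of Lemma 1 with the classes exchanged. It has $p<2/k$ and $\varepsilon=1-p$.

Theorem 9 shows that optimality is exceptional among rare concepts. For uniform Boolean features, a small prior of a learnable concept must have the form $2^{-k}-\theta4^{-k}$ for an integer $k$, where $\theta=0$ or $1/(2\ln2)-o(1)\le\theta\le1+o(1)$. At every other small prior, naive Bayes is optimal for no concept at all.

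For bounded domains, the theorem also removes the factor $1+\sum_i(k_i-1)$ from Theorem 3. In the Boolean case it gives the exact threshold.

**Corollary 10** *Let $\mu$ be uniform.*

*(a) Fix $k\ge2$ and put $\alpha=1/k$. If all $k_i\le k$, then every learnable concept that is not a box has at least $(1-o(1))\sqrt{N/\theta_+}$ examples, as $N\to\infty$.*

*(b) For $n$ Boolean features, let $l_n=2^{n/2}-1$ if $n$ is even, and $l_n=2^{(n+1)/2}-2$ if $n$ is odd. For all sufficiently large $n$, naive Bayes is optimal for a concept with fewer than $l_n$ class-0 examples if and only if it is a conjunction. It is also optimal for a non-conjunctive concept with exactly $l_n$ such examples.*

**Proof.** Let $A$ be learnable and not a box, with $l$ examples.

(a) As $\theta_+\ge1$, we may assume $l\le\sqrt N$, so that $p\to0$. Then $1/(l+1)\le\varepsilon\le(\theta_++o(1))l/N$, which gives the bound.

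(b) Suppose $l\le l_n$, so that again $p\to0$, and let $|B|=2^m$. Since $\theta_+=1$ and $p\le2^{m-n}$, inequality (5) gives

$$1\le|H|\le(1+o(1))2^{2m-n}.$$

Hence $m\ge\lceil n/2\rceil$. Also $(1-o(1))2^m=l<2^{\lceil n/2\rceil}$, so $m=\lceil n/2\rceil$. Thus $|H|\le1$ for even $n$ and $|H|\le2$ for odd $n$, which means $l\ge l_n$.

Theorem 4 attains $l_n$ for even $n$. For odd $n$, add one irrelevant feature. It has $r_i\equiv1$ and leaves $W$ unchanged. ■

Some lower bound on $n$ is needed in (b). The concept $x_1\wedge x_2\wedge x_3\wedge(x_4\vee x_5)$ has $3<l_5$ examples and is learned: the least value of $W$ on it is $707281/692055$, and the value on its hole is $7/15$ of that.

## 5. Threshold holes and sharpness of the bounds

We now show that learnable concepts reach both ends of (5). They are obtained by removing a $j$-of-$m$ concept from a conjunction.

Let $\mathcal L_\alpha$ be the set of limits of $\varepsilon/p$ along sequences of learnable concepts that are not boxes, with $\alpha$-bounded product distributions and $p\to0$. This set is closed, and by Theorem 9 it lies in $[\theta_-,\theta_+]$.

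**Theorem 11** *If $\alpha<1/2$, then $\mathcal L_\alpha=[\theta_-,\theta_+]$. If $\alpha=1/2$, then $\mathcal L_\alpha$ contains both endpoints, $1/(2\ln2)$ and $1$.*

**Proof.** Take $k+m$ binary features. Each of the first $k$ equals 1 with probability $\beta$, and each of the last $m$ with probability $a$. Let $I$ count the ones among the last $m$. For $2\le j\le m$, let $A$ be the event that the first $k$ features all equal 1 and $I<j$.

The hull is the conjunction of the first $k$ features, and the hole is the part of it where $I\ge j$. Conditioning on the hole raises the probability of a one in each of the last $m$ features. So on the hull $\ln W=\Phi(I)$, for a strictly decreasing affine function $\Phi$. Naive Bayes is optimal whenever the zero of $\Phi$ lies in $(j-1,j)$.

*Case $\alpha<1/2$.* Fix $a\in[\alpha,1-\alpha]$, $q\in(a,1)$, and an interval $[\beta_0-\gamma,\beta_0+\gamma]\subset(\alpha,1-\alpha)$ for $\beta$, with $\gamma>0$. Constants may now depend on these parameters. Put $j=\lceil qm\rceil$ and let $m\to\infty$.

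From $j$ onward, consecutive binomial probabilities have ratio at most $a(1-q)/(q(1-a))<1$. Hence $q_m=E[I\mid H]/m\to q$. Also $\Lambda_\varepsilon=\Theta(m)$, by $\varepsilon\ge a^m$ and Hoeffding's inequality. Choose $k=\lceil\ln\varepsilon/\ln\beta_0\rceil=\Theta(m)$. Then $p=\beta^k(1-\varepsilon)\to0$ and $S=\Theta(m)$.

On the hull,

$$\sum_i(h_i(x_i)-1)=\frac{(q_m-a)(I-am)}{a(1-a)}.$$

This is positive and of order $m$ for $I\in\{j-1,j\}$. Lemma 8 therefore gives

$$\Phi(j-\tfrac12)=\Theta(pm)-\Theta(\varepsilon m).$$

At $\beta=\beta_0-\gamma$ we have $p/\varepsilon\to0$, and at $\beta=\beta_0+\gamma$ we have $p/\varepsilon\to\infty$. By continuity in $\beta$, for large $m$ some $\beta$ in the interval has $\Phi(j-\frac12)=0$. That concept is learnable.

Applying (4) and then letting $\gamma\to0$, we find that $\mathcal L_\alpha$ contains

$$\kappa(1/\beta_0)\,\frac{\mathrm{KL}\big((q,1-q)\,\|\,(a,1-a)\big)}{\chi^2\big((q,1-q)\,\|\,(a,1-a)\big)}.$$

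This is a continuous function of $(\beta_0,a,q)$ on a connected set. It tends to $\theta_+$ when $a=1-\alpha$, $q\to1$ and $\beta_0\to\alpha$. It tends to $\theta_-$ when $a=\alpha$, $q=1-\alpha$ and $\beta_0\to1-\alpha$. So $\mathcal L_\alpha$ is the whole interval.

*Case $\alpha=1/2$.* Theorem 4 with Boolean features has $\varepsilon/p=1/(1-\varepsilon)\to1$. For the lower endpoint, $\beta=a=1/2$ is forced, so we tune $m$ instead.

Fix a large $k$, on which constants may now depend. Code the last $m$ features as $\pm1$, with sum $R_m$. Let the hole be given by $R_m>d$, where $d>0$ is even and $m>d$ is odd. Put $u=\frac12P(R_{m-1}=d)$.

We have $p=2^{-k}(1-\varepsilon)$. Given that one of the last $m$ features equals $y$, class 0 has probability $p-2^{-k}uy$. Writing $\omega(t)=\ln(t/(1-t))$, formula (1) on the hull becomes

$$\ln W=a_0-mu^2a_1-ua_2R_m,$$

where

$$\begin{aligned}
a_0&=\ln(1-\varepsilon)-\ln(1-p)+k\ln\frac{1-p}{1-2p},\\
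u^2a_1&=\omega(p)-\tfrac12\big[\omega(p+2^{-k}u)+\omega(p-2^{-k}u)\big],\\
ua_2&=\tfrac12\big[\omega(p+2^{-k}u)-\omega(p-2^{-k}u)\big].
\end{aligned}$$

These equations define smooth functions $a_0(\varepsilon)$, $a_1(\varepsilon,u)$ and $a_2(\varepsilon,u)$ on $[0,\frac12]\times[0,\frac14]$, the singularities at $u=0$ being removable. We have $a_1,a_2>0$, because $\omega'>0$ and $\omega''<0$ on $(0,\frac12)$. Also $a_0(0)>0$, and $a_0(\frac12)<0$ since $k$ is large.

The zero of $\ln W$ is at $R_m=\tau_m$, where

$$\frac{\tau_m}d=\frac{a_0-mu^2a_1}{(du)\,a_2}.\tag{8}$$

It suffices to find $m$ with $|\tau_m-d|<1$.

Let $\varphi$ be the standard normal density, and let $\varepsilon_z=\int_z^\infty\varphi$. If $d\to\infty$ and $d/\sqrt m\to z>0$, the de Moivre–Laplace theorem gives $\varepsilon\to\varepsilon_z$ and $u\sqrt m\to\varphi(z)$. So (8) tends to

$$\Gamma(z)=\frac{a_0(\varepsilon_z)-\varphi(z)^2a_1(\varepsilon_z,0)}{z\varphi(z)\,a_2(\varepsilon_z,0)}.$$

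This is negative for small $z$ and tends to $+\infty$ with $z$. Fix $0<z_1<z_2$ with $\Gamma(z_1)<0$ and $\Gamma(z_2)>2$. For large $d$, the difference $\tau_m-d$ changes sign as $m$ runs over the odd integers in $[d^2/z_2^2,\,d^2/z_1^2]$.

In this range both $du$ and $mu^2$ are $\Theta(1)$. Replacing $m$ by $m+2$ multiplies $u$ by

$$\frac{m(m+1)}{(m+1)^2-d^2}=1+O(d^{-2}),$$

and changes $\varepsilon$ by

$$\tfrac14\big[P(R_m=d-1)-P(R_m=d+1)\big]=\frac{d\,P(R_m=d-1)}{2(m+d+1)}=O(d^{-2}).$$

So (8) changes by $O(d^{-2})$, and $\tau_m$ changes by $O(1/d)$. For large $d$, some $m$ therefore has $|\tau_m-d|<1$, and the concept is learnable.

Given the hole, each of the last $m$ features has mean $u/\varepsilon$, which tends to 0 as $d\to\infty$. Choose $d=d(k)$ so large that $u/\varepsilon\le1/k$, and let $k\to\infty$. Then $p\to0$, and $K/V\to1/2$ by the integral formula in the proof of Lemma 5. By (4), $\varepsilon/p\to\kappa(2)/2=1/(2\ln2)$. ■

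## 6. Conclusions

The single-example theorem of (Rish et al., 2001) is the first case of a rigid pattern. For uniform sampling on bounded domains, naive Bayes learns exactly the boxes until class 0 has on the order of $\sqrt N$ examples, and for sufficiently many Boolean features we found the exact threshold. Beyond it, and up to a constant prior, every other learnable concept is a box with a hole of relative mass proportional to the prior. The upper and lower constants of proportionality are sharp for every $\alpha$.

Several questions remain. Condition (4) is necessary, and we have not determined which of the holes satisfying it are learnable. We do not know whether uniform Boolean features attain every limit between $1/(2\ln2)$ and $1$. We have not computed $p_0$, or the least $n$ from which Corollary 10(b) holds. It would also be useful to extend Theorem 9 to noisy concepts and to sampling distributions that are not products.
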